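# The Number of Canonical Pairs in Tensor Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many uncorrelated canonical pairs can be extracted from two random $d_1\times\cdots\times d_m$ tensors when the loadings have rank at most $r$. The values that occur on a set of covariances of positive measure form an interval. Its upper end is the dimension of the set of loadings, and its lower end is the least codimension of a linear space containing no nonzero loading. Using Euler classes in Morava E-theory, we prove that for fixed $m$ and $r$ both ends equal $r(d_1+\cdots+d_m)-O(\log\max_jd_j)$. For tensors of high order this parameter count fails: with rank-one loadings, the lower end stays bounded as $m$ grows. As an application, we determine up to a logarithmic term how many linear measurements are needed to identify every real low-rank matrix or tensor.

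## 1 Introduction

Canonical Correlation Analysis (CCA) [12] produces a sequence of pairs of variates. Each pair has the largest correlation among variates that are uncorrelated with the earlier ones from the same view. For two nondegenerate random vectors of length $p$, the sequence has exactly $p$ terms.

Chen, Kolar and Tsay [4] formulate Tensor CCA (TCCA) by requiring the loadings to be tensors of rank one, or more generally of low rank. Their convergence analysis concerns the first pair. For several pairs they impose zero-correlation constraints, and the later version [5] observes that it is unclear whether such constraints can be met. This raises a basic question: *how many canonical pairs does TCCA have?*

Consider rank-one loadings of format $d\times\cdots\times d$ with $m$ modes. After $k$ steps, the next loading must solve $k$ real multilinear equations. Fixing all factors but one gives a solution when $k<d$. Counting parameters suggests a solution when $k\le m(d-1)$, but this is false over the reals. For $d=8$, the product of $m$ octonions gives eight equations with no nonzero rank-one solution, however large $m$ is. We show that the parameter count is nevertheless correct up to a logarithmic term when the order and the rank are fixed.

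### 1.1 Main Contributions

- We characterize the numbers of canonical pairs that occur with positive measure, for any closed semialgebraic cone of loadings (Theorem 4.1).
- We prove that any $r\sum_jd_j-O_{m,r}(\log\max_jd_j)$ homogeneous linear equations have a nonzero real solution of rank at most $r$ (Theorem 4.3). This gives the number of pairs up to a logarithmic term for almost every covariance (Corollary 4.6).
- For rank-one loadings, we show that the guaranteed number of pairs is asymptotic to $md$ when $m\le\log_2d$, but never exceeds $d(d-1)/2+1$ (Proposition 4.7).
- We deduce that identifying all real $d\times d$ matrices of rank at most $r_0$ takes $4r_0d-O_{r_0}(\log d)$ measurements, and we give the tensor analogue (Corollary 5.1).

## 2 Related works

Successive extraction of uncorrelated rank-one features appears in [15] for principal components and in [14] for CCA. These algorithms impose the constraints one mode at a time, and [15] bounds the number of features its method extracts by $\min_jd_j$. Several components with loadings of higher rank are discussed in [10]. We know of no work that determines how many components exist. The interval in Theorem 4.1 is analogous to the interval of typical real ranks [2].

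Over the complex numbers, the existence of rank-one solutions is decided by dimension [17]. Over the reals, the case $m=2$, $r=1$ is the classical problem of nonsingular bilinear maps [18, Chapter 12]. There, the Brown–Peterson methods of Astey [1] and Davis [6] give $2d-O(\log d)$, so this case of Theorem 4.3 is not new. For $m\ge3$, both restriction to two modes and the Hopf–Stiefel argument give less than $2d$, whereas we obtain $md-O_m(\log d)$. For matrices of higher rank, Xu [21] proves that the parameter count is exact for certain special sizes. To our knowledge, asymptotically sharp bounds for all sizes were not available when $m\ge3$ or $r\ge2$.

The idea of using a complex-oriented Euler class comes from [1, 6]. Products of many projective spaces are studied by Johnson and Wilson [13], and by Davis [7] for higher topological complexity. The level structures that we use are due to Drinfeld [8]. Strickland [19, 20] develops their connection with the cohomology of elementary abelian groups and with Dickson invariants.

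## 3 Preliminaries

### 3.1 Multilinear Algebra and Notation

Throughout, $m\ge2$, $p=d_1\cdots d_m$ and $d=\max_jd_j\ge2$. We identify $\mathbb R^{d_1\times\cdots\times d_m}$ with $\mathbb R^p$. A tensor has rank at most $r$ if it is a sum of $r$ outer products $U_1\circ\cdots\circ U_m$.

A *loading cone* is a closed semialgebraic set $\mathcal M\ne\{0\}$ in $\mathbb R^p$ that is nonempty and invariant under multiplication by real scalars. Define
$$\nu(\mathcal M)=\min\{\operatorname{codim}H:\ H\text{ is a linear subspace and }H\cap\mathcal M=\{0\}\}.$$
The main example is the closure $\mathcal M_r$ of the set of tensors of rank at most $r$. Taking the closure changes nothing when $r=1$ or $m=2$. We write $\nu_r=\nu(\mathcal M_r)$. Counting parameters gives
$$\dim\mathcal M_r\le r\Big(\sum_jd_j-m+1\Big),\tag{1}$$
with equality for $r=1$.

We write $v$ for the 2-adic valuation, $\mathbb Z_2$ for the 2-adic integers, and $\alpha(n)$ for the number of ones in the binary expansion of $n$. Legendre's formula reads $v(n!)=n-\alpha(n)$.

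### 3.2 Successive Canonical Pairs

Let the random tensors $\mathcal X,\mathcal Y$ have a positive definite joint covariance $\Gamma$, with blocks $\Sigma_{XX},\Sigma_{XY},\Sigma_{YY}$. It may be a population or a sample covariance. Given loadings $(U_1,V_1),\dots,(U_i,V_i)$, put
$$H_i^x=\{U:U^\top\Sigma_{XX}U_l=0\text{ for }l\le i\},\qquad H_i^y=\{V:V^\top\Sigma_{YY}V_l=0\text{ for }l\le i\}.$$
The next pair is any solution of
$$\max\ \frac{U^\top\Sigma_{XY}V}{\sqrt{U^\top\Sigma_{XX}U\;V^\top\Sigma_{YY}V}}\quad\text{over nonzero }U\in\mathcal M\cap H_i^x,\ V\in\mathcal M\cap H_i^y.$$
By compactness the maximum is attained, unless one of the two intersections is $\{0\}$. In that case the procedure stops.

A *run* is a sequence produced in this way from $i=0$ until it stops, and its *length* is its number of pairs. The loadings in each view are linearly independent, so $H_i^x$ and $H_i^y$ have codimension $i$. We call $K$ a *typical length* if the set of $\Gamma$ admitting a run of length $K$ has positive Lebesgue measure.

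### 3.3 Transversality

We use standard facts on semialgebraic sets and their dimensions [3]. Partition the unit vectors of $\mathcal M$ into finitely many smooth semialgebraic manifolds, and call the positive cones over them *strata*. Each $U$ in a stratum $\mathcal S$ belongs to its own tangent space $T_U\mathcal S$.

A subspace $H$ is *transversal* if $T_U\mathcal S+H=\mathbb R^p$ for every stratum $\mathcal S$ and every $U\in\mathcal S\cap H$. The map $(\mathbf L,U)\mapsto\mathbf LU$ on $\mathbb R^{k\times p}\times\mathcal S$ is a submersion. By parametric transversality, the nontransversal subspaces of codimension $k$ therefore form a semialgebraic null set in the Grassmannian.

### 3.4 Euler Classes in Morava E-theory

Fix $h\ge2$ and let $G=(\mathbb Z/2)^h$. Morava E-theory of height $h$ at the prime 2 is a multiplicative, complex-oriented, even periodic cohomology theory with $E^0=\mathbb Z_2[[u_1,\dots,u_{h-1}]]$. Its formal group law $F$ is the universal deformation of a law of height $h$ over $\mathbb F_2$. The series $[2](T)=T+_FT$ is a unit times a monic polynomial $g(T)$ of degree $2^h$. We use periodicity to place Euler classes in degree zero.

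For a character $\chi$ of $G$, let $\phi(\chi)\in R=E^0(BG)$ be the Euler class of the associated complex line bundle. Then $\phi(1)=0$ and $\phi(\chi\chi')=\phi(\chi)+_F\phi(\chi')$. Let $x_1,\dots,x_h$ be the classes of a basis of characters. We use two known results.

- **(E1)** [11, Section 5] The ring $E^*(BG)$ is concentrated in even degrees, and $R=E^0[x_1,\dots,x_h]/(g(x_1),\dots,g(x_h))$.
- **(E2)** [8, Proposition 4.3; 19, Section 7] Let $J\subset R$ be generated by the coefficients of $g(T)-\prod_\chi(T-\phi(\chi))$. Then $D=R/J$ is a complete regular local ring of dimension $h$, with residue field $\mathbb F_2$ and maximal ideal $\mathfrak m=(x_1,\dots,x_h)$.

The following consequence is standard, and we include its proof.

**Lemma 3.1.** *Let $\delta=\prod_{\chi\ne1}\phi(\chi)$. Then $\delta J=0$, and in $D$ the element $2$ is a unit multiple of $\delta$.*

*Proof.* The map $[2]$ doubles the invariant differential of $F$, so $[2]'(T)$ is $2$ times a unit. Hence $R[1/2]$ is étale over $E^0[1/2]$. Since $R$ is free over $E^0$, it is reduced.

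Let $\mathfrak p$ be a prime of $R$ not containing $\delta$. The difference $\phi(\chi)-\phi(\chi')$ is a unit multiple of $\phi(\chi/\chi')$. Thus the $\phi(\chi)$ are $2^h$ distinct roots of $g$ in the domain $R/\mathfrak p$, which gives $J\subset\mathfrak p$. So $\delta J$ lies in every prime and is zero. The last assertion follows by comparing the coefficients of $T$ in $[2](T)$ and in $\prod_\chi(T-\phi(\chi))$. □

## 4 The Number of Canonical Pairs

### 4.1 Typical Lengths

**Theorem 4.1.** *Let $\mathcal M$ be a loading cone.*

1. *For every $\Gamma$, every run has length at least $\nu(\mathcal M)$.*
2. *For almost every $\Gamma$, every run has length at most $\dim\mathcal M$.*
3. *If $\nu(\mathcal M)\le K\le\dim\mathcal M$, there is a nonempty open set of $\Gamma$ on which every run has length $K$.*

*Thus the typical lengths are exactly the integers from $\nu(\mathcal M)$ to $\dim\mathcal M$.*

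*Proof.* The first statement follows from the definition of $\nu$.

(Upper bound) A transversal subspace $H$ of codimension $\dim\mathcal M$ meets no stratum. Indeed, at a point $U\in\mathcal S\cap H$ the space $T_U\mathcal S\cap H$ would be zero, although it contains $U$. It therefore suffices to show that, for almost every $\Gamma$, all subspaces in all runs are transversal.

Suppose that transversality first fails at step $k\ge1$. By symmetry, assume that it fails for $H_k^x$. Scale the loadings to unit length. Fix $k$ and strata $\mathcal S_i\ni U_i$, $\mathcal S_i'\ni V_i$ of dimensions $a_i,b_i$, for $i\le k$. There are finitely many such choices.

Let $\Omega$ be the semialgebraic set of tuples $((U_i,V_i)_{i\le k},\Sigma_{XX},\Sigma_{YY})$ with the following properties. The loadings are unit vectors in these strata, they are uncorrelated within each view, and transversality first fails as described.

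For fixed loadings, zero correlation imposes $\binom k2$ independent linear conditions on each of the two covariance blocks. In a basis beginning with $U_1,\dots,U_k$, the first $k$ rows of $\Sigma_{XX}$ are $(\mathbf\Lambda,\mathbf C)$ with $\mathbf\Lambda$ diagonal. Then $H_k^x=\ker(\mathbf I,\mathbf\Lambda^{-1}\mathbf C)$, and $\mathbf\Lambda^{-1}\mathbf C$ is a coordinate chart on the Grassmannian. By Section 3.3, nontransversality lowers the dimension by at least one more. Hence
$$\dim\Omega\le\sum_{i\le k}(a_i+b_i-2)+p(p+1)-k(k-1)-1=p(p+1)-1+\sum_{i\le k}(a_i+b_i-2i).\tag{2}$$

Now fix a point of $\Omega$. For $i\le k$, the set $\mathcal S_i\cap H_{i-1}^x$ is a manifold of dimension $a_i-i+1$. Its tangent space at $U_i$ contains $U_i\notin H_i^x$. So $T_i=T_{U_i}\mathcal S_i\cap H_i^x$ has dimension $a_i-i$. Define $T_i'$ in the same way for $V_i$. The variances are stationary in these directions, so optimality gives
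$$\xi^\top\Sigma_{XY}V_i=0\quad(\xi\in T_i),\qquad U_i^\top\Sigma_{XY}\eta=0\quad(\eta\in T_i').\tag{3}$$

These conditions on $\Sigma_{XY}$ are independent. To see this, suppose that $\sum_l(\xi_lV_l^\top+U_l\eta_l^\top)=0$ with $\xi_l\in T_l$ and $\eta_l\in T_l'$, and let $i$ be the least index with $(\xi_i,\eta_i)\ne0$. Multiply on the right by $\Sigma_{YY}V_i$. Since $\eta_l\in H_i^y$ for $l\ge i$, we get $\xi_i=0$. Multiplying on the left by $U_i^\top\Sigma_{XX}$ gives $\eta_i=0$, a contradiction.

Thus (3) confines $\Sigma_{XY}$ to a space of dimension $p^2-\sum_{i\le k}(a_i+b_i-2i)$. By (2), the exceptional $\Gamma$ lie in a semialgebraic set of dimension at most $2p^2+p-1$. The space of all $\Gamma$ has dimension $2p^2+p$, which proves the second statement.

(Every length occurs) The subspaces $H$ of codimension $K$ with $H\cap\mathcal M=\{0\}$ form a nonempty open set. Fix $U_0$ in a stratum $\mathcal S$ of dimension $\dim\mathcal M$. The condition $T_{U_0}\mathcal S+H=\mathbb R^p$ is dense, so some $H$ has both properties. The projection $\mathcal S\to\mathbb R^p/H$ is then a submersion on a neighborhood of $U_0$. Choose $U_1,\dots,U_K$ in this neighborhood whose images form a basis.

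Take a positive definite $\Sigma$ for which the $U_i$ are orthonormal and orthogonal to $H$. Define $\Gamma_0$ by
$$\Sigma_{XX}=\Sigma_{YY}=\Sigma,\qquad\Sigma_{XY}=\sum_{i\le K}\rho_i\,\Sigma U_iU_i^\top\Sigma,\qquad1>\rho_1>\cdots>\rho_K>0.$$
It is positive definite. Put $H_{i-1}=H+\operatorname{span}(U_i,\dots,U_K)$. Among unit-variance pairs in $H_{i-1}\times H_{i-1}$, the largest correlation is $\rho_i$, attained only at $\pm(U_i,U_i)$.

Consider any sequence of covariances tending to $\Gamma_0$, and a run for each, scaled to unit variance. We show by induction on $i\le K$ that the $i$-th pair eventually exists and tends, up to sign, to $(U_i,U_i)$.

By the induction hypothesis, both constraint spaces tend to $H_{i-1}$, which meets $\mathcal S$ transversally at $U_i$. By the implicit function theorem, they contain points of $\mathcal S$ tending to $U_i$. So the $i$-th pair exists and its correlation is at least $\rho_i-o(1)$. Every limit point must then be $\pm(U_i,U_i)$.

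Finally $H_K^x\to H$, so eventually $H_K^x\cap\mathcal M=\{0\}$. Hence all runs for all covariances near $\Gamma_0$ have length $K$. □

The proofs of the first two statements also apply when each step finds only a local maximum. The next result shows that choosing all the pairs jointly cannot improve the guarantee.

**Proposition 4.2.** *Let $\nu=\nu(\mathcal M)$. For a nonempty open set of positive definite $\Sigma_{XX}$, any $\nu+1$ variates with nonzero loadings in $\mathcal M$ include two whose correlation is at least $1/(2\nu)$ in absolute value.*

*Proof.* Take $\mathbf L\in\mathbb R^{\nu\times p}$ with $\ker\mathbf L\cap\mathcal M=\{0\}$. Under the covariance $\mathbf L^\top\mathbf L$, all such variates have positive variance, and any $\nu+1$ of them have a singular correlation matrix. By Gershgorin's theorem, some off-diagonal entry has absolute value at least $1/\nu$. The unit loadings form a compact set, so the weaker bound holds for all nearby covariances. □

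In particular, the full whitening constraint in [4, Section 4.5] is infeasible on an open set of covariances as soon as the projected tensor has more than $\nu_1$ entries.

### 4.2 Real Solutions of Low Rank

We now show that the two ends of the interval are close.

**Theorem 4.3.** *Assume $d_j\ge r$ for all $j$, and put*
$$\Delta=7m^2r^2\,2^{(m-1)r+1}\log_2d.$$
*If $N\le r\sum_jd_j-\Delta$, then every linear map $\mathbf L:\mathbb R^p\to\mathbb R^N$ vanishes at a nonzero tensor of rank at most $r$. In particular, $\nu_r>r\sum_jd_j-\Delta$.*

*Proof.* A map with no such zero forces an Euler class to vanish. We turn this into a divisibility statement in $D$, and refute it by a 2-adic computation.

(Choice of parameters) Put $h=(m-1)r+1$. Let $B=2^b$ be the least power of two satisfying the first inequality below. Then $(3mr+1)B\le\Delta$, so
$$B\ge mr2^h\log_2d,\qquad N\le r\sum_j(d_j-3B)-B.\tag{4}$$
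Only (4) will be used.

If at most one $d_j$ is at least $3B$, then $N<rd$. The tensors of rank at most $r$ contain a linear space of dimension $rd$, namely a copy of the $d\times r$ matrices, and we are done. Otherwise, discard each mode with $d_j<3B$ by fixing a nonzero vector in it. Both inequalities in (4) persist with the smaller $m$ and $h$. So we may assume that $d_j\ge3B$ for all $j$.

Let $M_j$ be the largest multiple of $B$ with $2M_j\le d_j-B$. Then $M_j\ge B$ and $2M_j>d_j-3B$. For $I=(I_1,\dots,I_{m-1})$ define
$$\mu(I)=\frac{(M_m-1+I_1+\cdots+I_{m-1})!}{(M_m-1)!\,I_1!\cdots I_{m-1}!}.$$
By Legendre's formula,
$$v(\mu(I))=\alpha(M_m-1)+\sum_{j<m}\alpha(I_j)-\alpha\Big(M_m-1+\sum_{j<m}I_j\Big).\tag{5}$$
Set
$$\sigma=\sum_{j\le m}M_j,\quad a=r\,v(\mu(M_1,\dots,M_{m-1})),\quad A=a+h,\quad e=2^h-1,\quad k=r\sigma-A-1.$$
Since $\alpha(n)\le\log_2(n+1)$ and $M_j+1\le d/2$, equation (5) gives $a<mr(\log_2d-1)$. As $h\le mr$, we get $A<mr\log_2d$, and so $A2^h+2\le B$. It follows from (4) that $2k\ge N$. After appending zeros, $\mathbf L$ takes values in $\mathbb R^{2k}=\mathbb C^k$.

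There are $h-1$ pairs $(i,j)$ with $i\le r$ and $j<m$. Assign to them the distinct weights $w_{ij}=2^{h-1},\dots,4,2$, in any order. Put
$$n_{ij}=M_j+Aw_{ij}+1,\qquad\text{so that }2n_{ij}\le d_j.$$

(The Euler class) We first bound the kernel of restriction to a product of spheres.

**Lemma 4.4.** *Let $W_1,\dots,W_h$ be unitary representations of $G$ whose Euler classes $f_1,\dots,f_h$ generate an $\mathfrak m$-primary ideal of $D$. Let $Z=\prod_lS(W_l)$ be the product of their unit spheres. If $z\in R$ maps to zero in $E^0(EG\times_GZ)$, then $\delta^{h-1}z\in(f_1,\dots,f_h)R$.*

*Proof.* Since $D$ is regular of dimension $h$, the $f_l$ form a regular sequence in $D$. So the Koszul homology $H_s(f;D)$ vanishes for $s>0$, and $H_s(f;J)\to H_s(f;R)$ is onto. By Lemma 3.1, $\delta$ annihilates $H_s(f;R)$ for $s>0$.

Let $S^{W_l}$ be the one-point compactification of $W_l$, and let $C_l$ be the mapping cone of $S^0\to S^{W_l}$. The cofiber sequence $S(W_l)_+\to S^0\to S^{W_l}$ identifies $C_l$ with the suspension of $S(W_l)_+$. Thus $C=C_1\wedge\cdots\wedge C_h$ is equivariantly equivalent to $S^h\wedge Z_+$. Under this equivalence, the collapse $C\to S^h$ corresponds up to sign to the suspension of $Z_+\to S^0$.

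Filter $C$ by the subspaces $C^{s}$ on which at least $s$ coordinates lie in the respective $S^{W_l}$. Then
$$C^{s}/C^{s+1}=\bigvee_{\Theta\subset\{1,\dots,h\},\ |\Theta|=s}S^{h-s}\wedge S^{\bigoplus_{l\in\Theta}W_l}.$$
Applying $\tilde E^*(EG_+\wedge_G-)$ gives a finite spectral sequence of $R$-modules, whose $l$-th differential lowers $s$ by $l$. Under the Thom isomorphism, $S^0\to S^{W_l}$ induces multiplication by $f_l$. So, up to periodicity, the first page is the Koszul complex of $f_1,\dots,f_h$ over $R$.

In the column $s=0$ and total degree $h$, the second page is $R/(f_1,\dots,f_h)$, and the last page is the image of $R$ in $E^0(EG\times_GZ)$. The kernel of the map between them is filtered by the images of the differentials with $l=2,\dots,h$. Each image is zero or a subquotient of $H_l(f;R)$, so it is annihilated by $\delta$. Hence $\delta^{h-1}$ annihilates the kernel. □

Suppose that $\mathbf L$ vanishes at no nonzero tensor of rank at most $r$. Choose a basis $\tau,\chi_{ij}$ $(i\le r,\ j<m)$ of the characters of $G$, and put $t=\phi(\tau)$ and $x_{ij}=\phi(\chi_{ij})$. Let $G$ act on $W_{ij}=\mathbb C^{n_{ij}}$ by $\chi_{ij}$. Let it act on the $i$-th summand of $W_0=(\mathbb C^{M_m})^r$ by $\tau\prod_j\chi_{ij}$.

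Embed $W_{ij}$ in $\mathbb R^{d_j}$ and $\mathbb C^{M_m}$ in $\mathbb R^{d_m}$ by real linear isometries. A point of $Z=S(W_0)\times\prod S(W_{ij})$ then consists of unit vectors $U_{ij}$ for $j<m$, and vectors $U_{im}$ with $\sum_i\|U_{im}\|^2=1$. The tensor
$$\mathcal U=\sum_{i\le r}U_{i1}\circ\cdots\circ U_{im}$$
transforms by $\tau$. If $U_{11},\dots,U_{r1}$ are orthogonal, then $\|\mathcal U\|_F=1$. So the equivariant map
$$\Big(\mathbf L\,\mathcal U,\ (U_{i1}^\top U_{i'1})_{i<i'}\Big):\ Z\to\mathbb C^k\oplus\mathbb C^{\binom r2}$$
has no zero. The Euler class of its target, $t^k\prod_{i<i'}\phi(\chi_{i1}\chi_{i'1})$, therefore maps to zero in $E^0(EG\times_GZ)$. So does its multiple $\delta t^k$.

The Euler classes of $W_{ij}$ and $W_0$ are $x_{ij}^{n_{ij}}$ and $\prod_i\psi_i^{M_m}$, where
$$\psi_i=t+_Fx_{i1}+_F\cdots+_Fx_{i,m-1}=\beta_it+\sum_j\gamma_{ij}x_{ij}$$
for some units $\beta_i,\gamma_{ij}$. Put $y_{ij}=-\beta_i^{-1}\gamma_{ij}x_{ij}$ and $z_i=\sum_jy_{ij}$. Then $t$ and the $y_{ij}$ generate $\mathfrak m$, and the Euler classes generate the $\mathfrak m$-primary ideal
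$$\mathfrak a=\Big(y_{ij}^{n_{ij}}\ (i\le r,\ j<m),\ \ \prod_{i\le r}(t-z_i)^{M_m}\Big).$$
Lemmas 4.4 and 3.1 now give
$$2^ht^k\in\mathfrak a\quad\text{in }D.\tag{6}$$

(A presentation of $D$) The natural map $\mathbb Z_2[[y,t]]\to D$ is onto, and the associated graded ring of $D$ is $\mathbb F_2[y,t]$. By Lemma 3.1, the element $2$ lies in $\mathfrak m^e$. Its initial form is the product $Q$ of all nonzero linear forms over $\mathbb F_2$. Thus $2$ is the image of a series $q\in(y,t)^e$ whose part of degree $e$ reduces to $Q$ modulo 2.

The ring $\mathbb Z_2[[y,t]]/(2-q)$ is a regular local ring of dimension $h$, and it maps onto $D$. It is therefore isomorphic to $D$. Let $P$ be the quotient of $\mathbb Z_2[[y,t]]$ by the displayed generators of $\mathfrak a$. Then (6) becomes
$$2^ht^k\in(2-q)P.\tag{7}$$

The ring $P$ is graded. It is free over $\mathbb Z_2$ on the monomials $t^l\prod y_{ij}^{c_{ij}}$ with $l<rM_m$ and $c_{ij}<n_{ij}$. Its top degree is
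$$rM_m-1+\sum_{i,j}(n_{ij}-1)=k+Ae.$$
Let $\lambda:P\to\mathbb Z_2$ extract the coefficient of the top monomial.

(The 2-adic computation) The parameters were chosen so that a single monomial dominates.

**Lemma 4.5.** *Let $\omega_0=t^A\prod y_{ij}^{Aw_{ij}}$. Then $v(\lambda(t^k\omega_0))=a$, while $v(\lambda(t^k\omega))>a$ for every other monomial $\omega$ of degree $Ae$.*

*Proof.* Write $\omega=t^l\prod y_{ij}^{c_{ij}}$, and divide $t^{k+l}$ by the monic polynomial $\prod_i(t-z_i)^{M_m}$. The coefficient of $t^{rM_m-1}$ in the remainder is the part of degree $k+l-rM_m+1$ of $\prod_i(1-z_i)^{-M_m}$. Extracting the coefficient of $\prod y_{ij}^{n_{ij}-1-c_{ij}}$ gives
$$\lambda(t^k\omega)=\prod_{i\le r}\mu(M_1+\epsilon_{i1},\dots,M_{m-1}+\epsilon_{i,m-1}),\qquad\epsilon_{ij}=Aw_{ij}-c_{ij}.$$
Fix $i$ and write $\epsilon_j=\epsilon_{ij}$ and $\bar\epsilon=\sum_j\epsilon_j$. Each of these numbers is a difference of two integers in $[0,Ae]$, so it has absolute value less than $B$. We compare the terms of (5) with their values at $\epsilon=0$, using that $B=2^b$ divides $M_j$ and $\sigma$.

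- If $\epsilon_j>0$, then $\alpha(M_j+\epsilon_j)=\alpha(M_j)+\alpha(\epsilon_j)>\alpha(M_j)$.
- If $\epsilon_j<0$, then $\alpha(M_j+\epsilon_j)=\alpha(M_j-B)+\alpha(B+\epsilon_j)\ge\alpha(M_j)$.
- If $\bar\epsilon>0$, then $\alpha(\sigma-1+\bar\epsilon)=\alpha(\sigma)+\alpha(\bar\epsilon-1)\le\alpha(\sigma)+b-1\le\alpha(\sigma-1)$.
- If $\bar\epsilon<0$, then $\alpha(\sigma-1+\bar\epsilon)=\alpha(\sigma-1)-\alpha(-\bar\epsilon)<\alpha(\sigma-1)$.

So each factor has valuation at least $a/r$. If $(\epsilon_j)\ne0$, then some $\epsilon_j>0$ or $\bar\epsilon<0$, and the inequality is strict. Finally, all $\epsilon_{ij}$ vanish exactly when $\omega=\omega_0$. □

Order the variables $y_{ij}$ by decreasing weight, with $t$ last. Exactly $2^{h-l}$ nonzero linear forms over $\mathbb F_2$ begin with the $l$-th variable. Hence the lexicographically leading monomial of $Q^A$ is $\omega_0$, and its coefficient in $q^A$ is odd. Lemma 4.5 yields
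$$v(\lambda(t^kq^A))=a,\qquad v(\lambda(t^kq^l))\ge a\quad(0\le l<A).\tag{8}$$
Also $t^kq^l=0$ in $P$ for $l>A$, by degree.

Since $q$ is nilpotent in $P$, the element $2-q$ has inverse $\sum_l2^{-l-1}q^l$ in $P[1/2]$. Divide (7) by $2-q$ and apply $\lambda$ to get
$$\sum_{l=0}^A2^{h-l-1}\lambda(t^kq^l)\in\mathbb Z_2.$$
By (8) and $A=a+h$, the terms with $l<A$ are integral, and the last term has valuation $-1$. This contradiction proves the theorem. □

Theorems 4.1 and 4.3, together with (1), answer the question of the introduction.

**Corollary 4.6.** *Assume $d_j\ge r$ for all $j$. For almost every $\Gamma$, the length $K$ of every run with loadings in $\mathcal M_r$ satisfies*
$$r\sum_jd_j-7m^2r^2\,2^{(m-1)r+1}\log_2d\ <\ K\ \le\ r\Big(\sum_jd_j-m+1\Big).$$
*The lower bound holds for every $\Gamma$.*

The same asymptotic formula holds for loadings of multilinear rank at most $(r,\dots,r)$. That cone contains $\mathcal M_r$ and has dimension at most $r\sum_jd_j+r^m$.

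### 4.3 Tensors of High Order

The loss in Theorem 4.3 grows quickly with $m$. Some such growth is necessary, because the guaranteed number of pairs eventually stops increasing.

**Proposition 4.7.** *Let $d_1=\cdots=d_m=d$.*

1. *As $d\to\infty$, we have $\nu_1=(1-o(1))\,md$ uniformly for $2\le m\le\log_2d$.*
2. *For every $m$, we have $\nu_1\le d(d-1)/2+1$.*

*Proof.* Put $m_0=\lfloor\log_2d-3\log_2\log_2d\rfloor$. For $m\le m_0$ we have $\Delta\le7md/\log_2d$, so Theorem 4.3 gives the lower bound. It extends to $m_0<m\le\log_2d$ because $\nu_1$ is nondecreasing in $m$. The upper bound is $\nu_1\le\dim\mathcal M_1\le md$.

For the second statement, regard $\mathbb R^d$ as a subspace of its Clifford algebra. The product $U_1U_2\cdots U_m$ is multilinear, so it defines a linear map on $\mathbb R^p$. It sends outer products of unit vectors into $\mathrm{Pin}(d)$, a manifold of dimension $d(d-1)/2$ that does not contain zero. By parametric transversality, almost every linear map from the Clifford algebra to $\mathbb R^{d(d-1)/2+1}$ has no zero on $\mathrm{Pin}(d)$. The kernel of the composite contains no nonzero rank-one tensor. □

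## 5 Examples and Application

### 5.1 Particular Formats

The air pollution data in [4] have format $7\times4$. Octonion multiplication gives $\nu_1\le8$. By the Hopf–Stiefel theorem [18, Chapter 12], $(x+y)^{\nu_1}=0$ in $\mathbb F_2[x,y]/(x^7,y^4)$. The coefficient of $x^6y$ in $(x+y)^7$ is odd, so $\nu_1=8$. By Theorem 4.1, the typical numbers of rank-one pairs are exactly 8, 9 and 10. Vectorized CCA has 28 pairs.

For the format $2\times\cdots\times2$, Proposition 4.7 gives $\nu_1=2$, and the typical lengths are $2,\dots,m+1$.

The logarithm in Corollary 4.6 cannot be removed for $r=1$. When $d$ is a power of two, Milgram's construction [16] gives a nonsingular bilinear map $\mathbb R^d\times\mathbb R^d\to\mathbb R^{2d-\log_2d}$. Polynomial multiplication adds each further mode at a cost of $d-1$ dimensions. So $\nu_1\le md-\log_2d$, and this many pairs or fewer occur on an open set of covariances.

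### 5.2 Low-rank Recovery

Eldar, Needell and Plan [9] show that $4r_0d-4r_0^2$ generic linear measurements identify all $d\times d$ matrices of rank at most $r_0\le d/2$. Xu [21] proves that this number is optimal over $\mathbb C$, and over $\mathbb R$ when $d-r_0$ is a power of two. He also shows that it is not optimal over $\mathbb R$ for $d=4$ and $r_0=1$. The next result shows that, at fixed rank, the saving is at most logarithmic for every $d$.

**Corollary 5.1.** *Fix $m$ and $r_0$, and assume $d_j\ge2r_0$ for all $j$. The least $N$ for which some linear map $\mathbb R^p\to\mathbb R^N$ is injective on the tensors of rank at most $r_0$ equals $2r_0\sum_jd_j-O_{m,r_0}(\log d)$.*

*Proof.* Injectivity holds exactly when the kernel contains no nonzero tensor of rank at most $2r_0$. The lower bound is Theorem 4.3. The upper bound follows from $\nu_{2r_0}\le\dim\mathcal M_{2r_0}$ and (1). □

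## 6 Conclusion

For fixed order and rank, TCCA has $r(d_1+\cdots+d_m)-O(\log d)$ canonical pairs for almost every covariance, and at least this many for every covariance. The lower end of the interval of typical lengths is also the best guarantee that any extraction method can offer.

Three questions remain open. We do not determine $\nu_r$ exactly, which already for $m=2$ and $r=1$ is the classical open problem on nonsingular bilinear maps. For $m\gg\log d$, our bounds on $\nu_1$ leave a gap between $d\log_2d$ and $d^2/2$. Finally, Theorem 4.3 is an existence result, and it gives no efficient method for finding the later pairs.

## References

[1] L. Astey. Geometric dimension of bundles over real projective spaces. *Quart. J. Math. Oxford*, 31:139–155, 1980.

[2] A. Bernardi, G. Blekherman, and G. Ottaviani. On real typical ranks. *Boll. Unione Mat. Ital.*, 11:293–307, 2018.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

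[4] Y.-L. Chen, M. Kolar, and R. S. Tsay. Tensor canonical correlation analysis. Early version of arXiv:1906.05358, 2019.

[5] Y.-L. Chen, M. Kolar, and R. S. Tsay. Tensor canonical correlation analysis with convergence and statistical guarantees. *J. Comput. Graph. Statist.*, 30, 2021.

[6] D. M. Davis. A strong non-immersion theorem for real projective spaces. *Ann. of Math.*, 120:517–528, 1984.

[7] D. M. Davis. Bounds for higher topological complexity of real projective space implied by BP. Preprint, 2018.

[8] V. G. Drinfeld. Elliptic modules. *Math. USSR-Sb.*, 23:561–592, 1974.

[9] Y. C. Eldar, D. Needell, and Y. Plan. Uniqueness conditions for low-rank matrix recovery. *Appl. Comput. Harmon. Anal.*, 33:309–314, 2012.

[10] F. Girka, A. Gloaguen, L. Le Brusquet, V. Zujovic, and A. Tenenhaus. Tensor generalized canonical correlation analysis. arXiv:2302.05277, 2023.

[11] M. J. Hopkins, N. J. Kuhn, and D. C. Ravenel. Generalized group characters and complex oriented cohomology theories. *J. Amer. Math. Soc.*, 13:553–594, 2000.

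[12] H. Hotelling. Relations between two sets of variates. *Biometrika*, 28:321–377, 1936.

[13] D. C. Johnson and W. S. Wilson. The Brown–Peterson homology of elementary p-groups. *Amer. J. Math.*, 107:427–453, 1985.

[14] H. Lu. Learning canonical correlations of paired tensor sets via tensor-to-vector projection. In *Proc. IJCAI*, 2013.

[15] H. Lu, K. N. Plataniotis, and A. N. Venetsanopoulos. Uncorrelated multilinear principal component analysis for unsupervised multilinear subspace learning. *IEEE Trans. Neural Netw.*, 20:1820–1836, 2009.

[16] R. J. Milgram. Immersing projective spaces. *Ann. of Math.*, 85:473–482, 1967.

[17] K. R. Parthasarathy. On the maximal dimension of a completely entangled subspace for finite level quantum systems. *Proc. Indian Acad. Sci. Math. Sci.*, 114:365–374, 2004.

[18] D. B. Shapiro. *Compositions of Quadratic Forms*. De Gruyter, 2000.

[19] N. P. Strickland. Finite subgroups of formal groups. *J. Pure Appl. Algebra*, 121:161–208, 1997.

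[20] N. P. Strickland. The $BP\langle n\rangle$ cohomology of elementary abelian groups. arXiv:math/0011120, 2000.

[21] Z. Xu. The minimal measurement number for low-rank matrix recovery. *Appl. Comput. Harmon. Anal.*, 44:497–508, 2018.
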